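# The Boundary between Moderate and Extreme Experimentation in a Changing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist learns about a demand curve that switches between two straight lines, which cross between the two full-information quantities. Keller and Rady showed that optimal experimentation in this model is either moderate or extreme. We study the boundary between these regimes. Without switching, the critical discount rate has a closed form whenever the lines cross in the middle third of the myopic range. With switching at rate $\Lambda>0$, and a long-run belief different from the confounding belief, the adjusted value function has a kink exactly on the boundary. As $\Lambda\to0$, the critical discount rate then lies below its no-switching value by an amount of exact order $1/\log^2\Lambda$ or $\Lambda^\nu$ with $0<\nu<1$. In the middle-third case the logarithmic law holds with an explicit constant. We also prove Keller and Rady's conjectures on convexity and on the effects of discounting and noise, and disprove their conjecture on the effect of switching.

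Keywords: Bayesian Learning, Monopoly Experimentation, Learning Traps

JEL classification: D83, C61, D42

## Introduction

A firm that is unsure of its demand can learn by departing from the quantity that maximises current profit. If the two possible demand curves cross, one quantity reveals nothing, and at one belief, the confounding belief, this quantity is myopically optimal. Keller and Rady (1997, 1999), henceforth KR, study this problem when demand switches at random. Their main theorem divides the parameters into two sets. On one, experimentation is *moderate*: the firm accepts the uninformative quantity at the confounding belief, and its beliefs end up on one side of that belief. On the other, experimentation is *extreme*, and beliefs move freely.

Where is the boundary between these sets? What does optimal behaviour look like on it? How much instability does it take to trap a firm that would learn the truth if demand were fixed? KR enclose the boundary between two lines and show that each ray from the origin crosses it once. They allow for a kink in the adjusted value function, without deciding whether one ever occurs. Several other properties are left as conjectures in their Section 4.5.[^1]

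We prove four theorems for the model with crossing demand curves.

First, the adjusted value function is strictly convex in both regimes, and it falls with the discount rate and the noise level. The extreme policy therefore has exactly one jump.

Second, suppose that demand switches and that the long-run belief differs from the confounding belief. Then the kink does occur, and it occurs precisely on the boundary.

Third, suppose that beliefs have no drift at the confounding belief. Under an explicit balance condition on the demand curves, the boundary is the line $(r+2\Lambda)\sigma^2=K$, with $K$ in closed form. Without switching, the condition says that the curves cross in the middle third of the myopic range.

The fourth theorem is our main result. Let the long-run and confounding beliefs differ. For every pair of demand curves in the model, we find the exact order of the shift in the critical discount rate caused by a small switching rate $\Lambda$. In the middle-third case,

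$$r^*(\Lambda)=\frac K{\sigma^2}\left(1-\frac{9\varpi^2/4+o(1)}{\log^2\Lambda}\right).$$

Here $\varpi=3.14159\ldots$, since $\pi$ is reserved for beliefs. If the curves cross in one of the outer eighths of the myopic range, the shift is a fractional power of $\Lambda$ instead. In all cases it is much larger than $\Lambda$, so switching cannot be treated as a small addition to the discount rate.

Incomplete learning with fixed demand goes back to Rothschild (1974) and McLennan (1984). Rustichini and Wolinsky (1995) show, with discrete actions, that pricing errors can stay large when change is rare. Barilla (2025) and Davies (2026) study costly information acquisition about a changing state. Jia (2026) finds an exact no-learning threshold for a finite-horizon minimax control problem with a fixed unknown parameter. KR remain the closest work, and we take from them the differential equation, the use of supersolutions and a family of comparison curves.

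Our asymptotics have a close analogue in the theory of travelling fronts. A small cut-off shifts the speed of a "pulled" front by an inverse squared logarithm (Brunet and Derrida, 1997), and that of a "pushed" front by a power (Kessler, Ner and Sander, 1998). Dumortier, Popović and Kaper (2007) and Benguria, Depassier and Loss (2010) prove the first law, and Derrida (2022) treats the transition between the two. This work suggested our case distinction, trigonometric barriers and test functions. Our equation is a different one, and we use none of its theorems.

Section 1 recalls the model and Section 2 normalises the Bellman equation. Section 3 contains the results, and Section 4 concludes. The longer arguments are in the appendices.

[^1]: Numbered references, and statements about what KR leave open, refer to the July 1997 version. We have not compared it with the journal text.

## 1 The Model

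The hidden state $k\in\{0,1\}$ moves from 0 to 1 at rate $\Lambda\tilde\pi$ and back at rate $\Lambda(1-\tilde\pi)$, where $0<\tilde\pi<1$. The monopolist chooses $q\in Q=[q_{\min},q_{\max}]$ and observes the price increment $(\alpha_k-\beta_kq)\,dt+\sigma\,dZ$. Here $\alpha_k,\beta_k,\sigma>0$ and $Z$ is a Wiener process. Revenue is discounted at rate $r\ge0$, with KR's catching-up criterion if $r=0$. We exclude only the case $r=\Lambda=0$, which KR solve explicitly.

Write $\Delta\alpha=\alpha_1-\alpha_0$ and $\Delta\beta=\beta_1-\beta_0>0$. The probability $\pi$ assigned to state 1 has drift $\lambda(\pi)=\Lambda(\tilde\pi-\pi)$ and variance rate $\tau(\pi)(q-\hat q)^2$, where

$$\hat q=\Delta\alpha/\Delta\beta,\qquad \tau(\pi)=\Delta\beta^2\sigma^{-2}\pi^2(1-\pi)^2 .$$

Expected revenue is $R(\pi,q)=q[\alpha(\pi)-\beta(\pi)q]$, with $\alpha(\pi)$ and $\beta(\pi)$ the expected intercept and slope. Its maximum $m(\pi)$ is attained at $q^m(\pi)$. Throughout we maintain the following.

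**Assumption** $q_{\min}\le q^m(1)<\hat q<q^m(0)\le q_{\max}$.

The *confounding belief* $\hat\pi$ solves $q^m(\hat\pi)=\hat q$. Put $\hat m=m(\hat\pi)$ and $\hat\beta=\beta(\hat\pi)$. With $D_0=q^m(0)-\hat q$ and $D_1=\hat q-q^m(1)$, define

$$b_0=\frac{D_1}{D_0+D_1},\qquad b_1=\frac{D_0}{D_0+D_1},\qquad K=\left(\frac{2\Delta\beta\,D_0D_1}{D_0+D_1}\right)^2 .$$

The identity $\beta(\pi)[q^m(\pi)-\hat q]=-\frac12\Delta\alpha(\pi-\hat\pi)$ gives the equivalent expressions

$$b_0=\frac{(1-\hat\pi)\beta_0}{\hat\beta},\qquad b_1=\frac{\hat\pi\beta_1}{\hat\beta},\qquad K=\left(\frac{\Delta\alpha\,\Delta\beta\,\hat\pi(1-\hat\pi)}{\hat\beta}\right)^2 .$$

## 2 The Bellman Equation

### 2.1 The Adjusted Value Function

Let $u^*$ be the value function. The *adjusted value function* is $v^*=u^*-\lambda(u^*)'/r$. For $r=0$ it is $v^*=\theta^*-\lambda(u^*)'$, where $\theta^*$ is the best long-run average pay-off. Set

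$$G(\pi,v)=\min_{q\in Q\setminus\{\hat q\}}\frac{v-R(\pi,q)}{(q-\hat q)^2},\qquad \psi(\pi)=\frac{2G(\pi,v^*(\pi))}{\tau(\pi)} .$$

We use the following facts from KR (Section 3 and Appendices C–E).

- $v^*$ is continuous and $v^*\ge m$, with equality at 0 and 1.
- $(u^*)'$ is locally Lipschitz on $(0,1)$. Almost everywhere, $(u^*)''=r\psi$ if $r>0$, and $(u^*)''=\psi$ if $r=0$.
- Wherever $v^*>\hat m$, the optimal quantity is the minimiser in $G(\pi,v^*(\pi))$.

Differentiating the definition of $v^*$ shows that, as distributions on the whole of $(0,1)$,

$$\big((v^*)'+\lambda\psi\big)'=(r+\Lambda)\psi. \tag{1}$$

As in KR's Theorem 4.1, experimentation is *moderate* if $v^*(\hat\pi)=\hat m$, and *extreme* otherwise.

### 2.2 A Normalised Equation

Put $y=\pi-\hat\pi\in[y_-,y_+]=[-\hat\pi,1-\hat\pi]$, and

$$n_0=\frac{1-\pi}{1-\hat\pi},\qquad n_1=\frac\pi{\hat\pi},\qquad b=\frac{\beta(\pi)}{\hat\beta}=b_0n_0+b_1n_1,\qquad A=\frac8{(n_0n_1)^2}.$$

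Measure quantities by $x=2\hat\beta(q-\hat q)/\Delta\alpha$, which ranges over $X=[x_{\min},x_{\max}]$, and values by $V=4\hat\beta(v^*-\hat m)/\Delta\alpha^2$. Revenue becomes $-bx^2-2yx$, with maximum $M=y^2/b$ at $x=-y/b$. The function $G/\hat\beta$ becomes

$$g(y,V)=b+\min_{x\in X\setminus\{0\}}\left(\frac V{x^2}+\frac{2y}x\right).$$

For $V>0$, the minimiser makes $1/x$ as close as possible to $-y/V$. Hence

$$g\ge b-y^2/V,\quad\text{with equality if }y\neq0\text{ and }-V/y\in X, \tag{2}$$

$$V=\max_{x\in X\setminus\{0\}}\,(gx^2-bx^2-2yx). \tag{3}$$

On $\{V\ge M\}$, the function $g$ is non-negative, locally bounded and strictly increasing in $V$. It is locally Lipschitz where $V>0$, and $\limsup g\le1$ as $(y,V)\to(0,0)$.

Define

$$N=\frac{(r+2\Lambda)\sigma^2}K,\qquad \rho=\frac\Lambda{r+2\Lambda}\in[0,\tfrac12],\qquad d=\tilde\pi-\hat\pi,\qquad \varepsilon=\rho d,\qquad \omega(y)=\varepsilon-\rho y .$$

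Reflecting $y$ and $x$ if necessary, we assume in all proofs that $d\ge0$. Writing $\varphi=\varphi[V]=A(y)\,g(y,V(y))$, equation (1) reads

$$P'=N(1-\rho)\varphi,\qquad P=V'+N\omega\varphi, \tag{4}$$

or equivalently $V''=N(\varphi-\omega\varphi')$. Thus $P$ is locally Lipschitz on $(y_-,y_+)$, even at 0. Where $V>0$, both $\varphi$ and $V'$ are locally Lipschitz.

A *supersolution* is a continuous function $W\ge M$ which is locally Lipschitz in the interior and satisfies (4) with "$\le$" in the sense of distributions. Two supersolutions can be joined at a point where they share a positive value, provided the slope does not rise there. Lemma A.1 shows that $V$ lies below every supersolution. So a supersolution vanishing at 0 proves that experimentation is moderate.

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Experimentation Regimes

### 3.1 The Shape of the Solution

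KR prove convexity and monotonicity for moderate experimentation, and conjecture them in general.

**Theorem 3.1** *(i) The function $v^*$ is strictly convex. In the extreme regime the optimal policy has exactly one jump.*

*(ii) Raising $r$ or $\sigma$ weakly lowers $v^*$. The fall is strict at every $\pi\in(0,1)$ where initially $v^*(\pi)>\hat m$.*

PROOF: Convexity is Proposition B.1. If $V>0$ throughout, the minimiser in $g$ is unique and continuous except where $y+c_0V(y)=0$, with $c_0=\frac12(1/x_{\min}+1/x_{\max})$. At such a point it switches between $x_{\max}$ and $x_{\min}$. The function $y+c_0V$ is convex or concave. It is negative at $y_-$ and positive at $y_+$, because the myopic quantities are feasible. So it has exactly one zero.

For (ii), let $W$ be the solution before the change and $V$ the solution after it. In the new equation, the slack $f=N(\varphi[W]-\omega\varphi[W]')-W''$ is a positive multiple of $\varphi[W]$ if $r$ has risen, and of $W''$ if $\sigma$ has risen. Hence $f\ge0$, and Lemma A.1 gives $V\le W$. By strict convexity of $W$, the slack vanishes on no interval.

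Suppose that $V=W>0$ at an interior point. There $D=V-W$ and $D'$ vanish, and so does $E=D'+N\omega(\varphi[V]-\varphi[W])$. Nearby, $\varphi[V]-\varphi[W]=\kappa D$ with $\kappa\ge0$ bounded, so

$$D'=E-N\omega\kappa D,\qquad E'=N(1-\rho)\kappa D+f .$$

This linear system has non-negative off-diagonal coefficients, zero initial data and a non-negative, non-trivial source. Therefore $D>0$ just to the right of the point, which is impossible. ∎

In particular, $v^*$ lies strictly below the full-information pay-off $(1-\pi)m(0)+\pi m(1)$ on $(0,1)$, as KR also conjectured. We next record some bounds for the moderate regime, and a sufficient condition for it.

**Lemma 3.1** *Let $V(0)=0$. Then $-V/y\in X$ and $g=b-y^2/V$ for $y\ne0$. Moreover, $g\le n_0$ for $y>0$ and $g\le n_1$ for $y<0$. On a fixed neighbourhood of 0,*

$$V(y)\le CN(\varepsilon|y|+y^2), \tag{5}$$

*where $C$ depends only on the demand curves.*

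PROOF: By convexity, $V$ lies below the chords joining $(0,0)$ to $(y_\pm,M(y_\pm))$. Along these chords, $-V/y$ is a myopic quantity, and $b-y^2/V$ equals $n_0$ on the right and $n_1$ on the left. This gives the first claims. Proposition B.1 gives $V'(0+)=0$, so $0\le P(0)\le8N\varepsilon$. Since $\varphi$ is bounded near 0, (4) yields $|V'|\le CN(\varepsilon+|y|)$. ∎

**Lemma 3.2** *Let $\ell=l_0n_0+l_1n_1$ and $\gamma=\gamma_0n_0+\gamma_1n_1$, where $l_i>0$, $\gamma_i\ge0$, $l_0+l_1=1$ and $\ell+\gamma=2b$. Put*

$$\Phi=\gamma/(n_0n_1)^2,\qquad \Psi=\ell^3(\Phi-\omega\Phi').$$

*Then $\Psi$ is a non-constant Laurent polynomial in $\pi/(1-\pi)$ with non-negative coefficients, and $\inf\Psi>0$. If $N\inf\Psi\ge1$, experimentation is moderate.*

PROOF: Let $z=\pi/(1-\pi)$. For $F=n_0^{-i}n_1^{-j}$,

$$\frac{F-\omega F'}F=1-\rho(i+j)+\rho\big[i(1-\tilde\pi)(1+z)+j\tilde\pi(1+1/z)\big]. \tag{6}$$

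If $(i,j)$ is $(1,2)$ or $(2,1)$, the constant term is at least $1-2\rho\ge0$, and the whole expression is bounded away from zero. For these exponents, $\ell^3F$ is a Laurent polynomial in $z$ with four positive coefficients and a positive infimum. This proves the first assertion.

Now let $B=2y^2/\ell$, so that $B\ge M$ and $B''=4/\ell^3$. Where $B$ lies below the chords of Lemma 3.1, we have $\varphi[B]=4\Phi$. So $B$ is a supersolution there if $N\Psi\ge1$. The chords themselves have $\varphi=8/(n_0n_1^2)$ or $8/(n_0^2n_1)$, and are supersolutions by (6). On each side of 0, take the minimum of $B$ and the chord. The result is a supersolution that vanishes at 0. ∎

### 3.2 Behaviour on the Boundary

The existence of a critical noise level is KR's Proposition 4.4 when $\tilde\pi\ne\hat\pi$. The new part of the next theorem is the description of the kink.

**Theorem 3.2** *There is a $\sigma^*(r,\Lambda)\in(0,\infty)$ such that experimentation is moderate if and only if $\sigma\ge\sigma^*$. If $\Lambda>0$ and $\tilde\pi\ne\hat\pi$, then $v^*$ has a kink at $\hat\pi$ if and only if $\sigma=\sigma^*$. If $\Lambda=0$ or $\tilde\pi=\hat\pi$, there is never a kink.*

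PROOF: Fix $\rho$. The set of moderate $N$ is non-empty by Lemma 3.2 with $\ell=\gamma=b$. It is bounded away from zero by (5) and $V\ge M$. It is closed upwards by Theorem 3.1, and closed by Lemma B.1. So it is an interval $[N^*(\rho),\infty)$, which defines $\sigma^*$. A kink requires $V(0)=0$ and $\varepsilon>0$, since otherwise $\omega\varphi$ is continuous at 0 and (4) makes $V'$ continuous.

Let $\varepsilon>0$ and $V(0)=0$, and put $s=-V'(0-)\ge0$. Since $P$ is continuous and $V'(0+)=0$, the function $g(y,V(y))$ has one-sided limits $g_\pm\le1$ at 0, with

$$P(0)=8N\varepsilon g_+=-s+8N\varepsilon g_- .$$

*A kink implies $N=N^*$.* If $s>0$, then $g_-=1$ by (2), so $s=8N\varepsilon(1-g_+)$. Suppose that some $\check N<N$ were also moderate. Its solution lies above $V$, so $\check s\ge s>0$ and $\check g_+\ge g_+$. But then $\check s=8\check N\varepsilon(1-\check g_+)<s$, a contradiction.

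*No kink implies $N>N^*$.* Let $s=0$ and $\Pi=P-N\omega Ab$. Near 0, inequality (2) gives

$$V'\le\Pi+N\omega A\,y^2/V. \tag{7}$$

This holds in either regime, with equality in the moderate one. The function $\Pi$ is Lipschitz near 0, and $\Pi(0)=8N\varepsilon(g_+-1)\le0$. If $\Pi(0)=0$, then equality in (7) and $V'\le0$ give $y^2/V\le C|y|$ to the left of 0. This contradicts $s=0$. So $\Pi(0)=-3\eta$ for some $\eta>0$.

Choose $y_0>0$ so small that $V(-y_0)<\eta y_0$ and, on $[-y_0,0]$,

$$\Pi<-2\eta,\qquad N\omega A|y|<\eta^2 .$$

By Lemma B.1, these strict inequalities persist for nearby parameters. For such parameters, (7) shows that $V+\eta y$ has a negative derivative at any zero in $(-y_0,0)$. It starts out negative, so it has no such zero, and $V(0)=0$. All nearby parameters are therefore moderate. ∎

When $\Lambda>0$ and $\tilde\pi\ne\hat\pi$, there are thus three forms of behaviour. For $\sigma>\sigma^*$, the policy $x=-V/y$ is continuous and strictly decreasing. For $\sigma=\sigma^*$, it has one jump, between $\hat q$ and an interior quantity, on the side of $\hat\pi$ facing away from $\tilde\pi$. For $\sigma<\sigma^*$, it has one jump, between $q_{\max}$ and $q_{\min}$.

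### 3.3 A Closed Form

**Theorem 3.3** *Let $\Lambda=0$ or $\tilde\pi=\hat\pi$.*

*(i) Experimentation is extreme whenever $(r+2\Lambda)\sigma^2<K$.*

*(ii) Suppose that*

$$2+\rho(2-3\hat\pi)\le6b_1\le4+\rho(1-3\hat\pi). \tag{8}$$

*Then experimentation is moderate if and only if $(r+2\Lambda)\sigma^2\ge K$.*

*(iii) If $\Lambda=0$, moderate experimentation also requires $r\sigma^2\ge K/(8\min\{b_0,b_1\})$.*

PROOF: Here $\varepsilon=0$. If $V(0)=0$, then $P(0)=0$, and (4) integrates to

$$V(y)=N\int_0^y\big[(1-\rho)(y-z)+\rho z\big]\varphi(z)\,dz. \tag{9}$$

The kernel has integral $y^2/2$. Let $\bar a=\limsup_{y\downarrow0}V/y^2$, which lies in $[1,\infty)$ by (5). Then $\bar a\le4N(1-1/\bar a)$. Hence $\bar a^2\le4N(\bar a-1)\le N\bar a^2$, which proves (i).

For (ii), use Lemma 3.2. At $y=0$ we have $\Psi=1$ and

$$\hat\pi(1-\hat\pi)\Psi'=3l_1+(1+\rho)\gamma_1-2-\rho(2-3\hat\pi).$$

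Choose $l_1$ to make this zero. As $\gamma_1$ runs through $[0,1]$, the resulting $l_1$ stays in $(0,1)$, and $3(l_1+\gamma_1)$ runs through the interval in (8). So we can arrange that $l_1+\gamma_1=2b_1$. The function $\Psi$ is strictly convex in the log-odds, so it has a strict global minimum of 1 at $y=0$. Thus $N\ge1$ suffices.

For (iii), evaluate (9) at $y_+$ with $\rho=0$, and use $g\le n_0$. This gives

$$\hat\pi(1-\hat\pi)^2/b_1=M(y_+)\le8N\hat\pi(1-\hat\pi)^2 .$$

The other side gives the same bound with $b_0$. ∎

For $\Lambda=0$, condition (8) says that $\hat q$ lies in the middle third of $[q^m(1),q^m(0)]$. The square root of the critical discount rate is then the harmonic mean of $\Delta\beta D_0/\sigma$ and $\Delta\beta D_1/\sigma$, the signal-to-noise ratios at the two full-information quantities. KR's numerical example has $D_0=6$, $D_1=4$, $\Delta\beta=5/6$ and $\sigma=5$. Its critical discount rate without switching is therefore exactly $0.64$.

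### 3.4 Slow State Switching

Fix $\sigma$ and $\tilde\pi\ne\hat\pi$. Let $r^*(\Lambda)$ be the lowest discount rate at which experimentation is moderate. By Theorem 3.1, it is moderate at all higher rates. Put

$$r_0=r^*(0),\qquad N_0=r_0\sigma^2/K .$$

Theorem 3.3 gives $N_0\ge1$. Equality holds if $\hat q$ is in the middle third of the myopic range, and fails if $\min\{b_0,b_1\}<1/8$.

**Theorem 3.4** *Let $\tilde\pi\ne\hat\pi$ and $\Lambda\downarrow0$.*

*(i) If $N_0=1$, then*

$$\left(1-\frac{r^*(\Lambda)}{r_0}\right)\log^2\Lambda$$

*converges to either $9\varpi^2/4$ or $9\varpi^2/16$. If $\hat q$ lies in the middle third of $[q^m(1),q^m(0)]$, the limit is $9\varpi^2/4$.*

*(ii) If $N_0>1$, then $c\Lambda^\nu\le r_0-r^*(\Lambda)\le C\Lambda^\nu$ for all small $\Lambda$, where*

$$\nu=\frac{3-\sqrt{1+8\big(\sqrt{N_0}-\sqrt{N_0-1}\big)^2}}2\in(0,1).$$

PROOF: Let $\delta^*=N_0-N^*(\rho)$ and $L=\log(1/\varepsilon)$. Appendix C defines what it means for a side of $\hat\pi$ to be *tight*. Propositions C.1 and D.1 give the following as $\rho\downarrow0$.

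- If $N_0>1$, then $c\varepsilon^\nu\le\delta^*\le C\varepsilon^\nu$.
- If $N_0=1$ and some side is tight, then $L^2\delta^*\to9\varpi^2/16$.
- If $N_0=1$ and neither side is tight, or if $\hat q$ is in the middle third, then $L^2\delta^*\to9\varpi^2/4$.

For $r$ in a fixed small neighbourhood of $r_0$, the ratio $\varepsilon/\Lambda$ is bounded above and away from zero. Experimentation is moderate if and only if $r\ge r_0-K\delta^*/\sigma^2-2\Lambda$. In every case the last term is negligible compared with $\delta^*$, and the theorem follows. ∎

The reason for the large shift is that the problem without switching is almost scale-invariant near $\hat\pi$. A firm just patient enough to learn starts with a minute experiment, and enlarges it as its belief moves away from $\hat\pi$. The experiment pays only if it runs over many orders of magnitude of $|\pi-\hat\pi|$. Switching makes experiments unprofitable within a distance of order $\Lambda$, which leaves only about $\log(1/\Lambda)$ such scales.

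### 3.5 The Effect of Switching on Quantities

KR conjecture that faster switching reduces $v^*$, and hence the deviation from myopic behaviour, at every non-degenerate belief other than $\hat\pi$. This is false.

**Proposition 3.1** *Suppose that $r>0$ and $\beta_1>3\beta(\tilde\pi)$. For every sufficiently small $\Lambda>0$ and all sufficiently large $\sigma$, there is a belief at which $v^*$ and the deviation from $q^m$ are both strictly larger than without switching.*

PROOF: Let $\bar\pi_t=\tilde\pi+e^{-\Lambda t}(\pi-\tilde\pi)$ and $\bar u_\Lambda(\pi)=\int_0^\infty re^{-rt}m(\bar\pi_t)\,dt$. The deterministic strategy $q^m(\bar\pi_t)$ earns $\bar u_\Lambda$. Under any strategy, $\mathbb E(\pi_t-\bar\pi_t)^2\le Ct/\sigma^2$ and $R\le m$. So the value function $u^*_\Lambda$ converges uniformly to $\bar u_\Lambda$ as $\sigma\to\infty$.

Since $m''$ is a positive multiple of $\beta(\pi)^{-3}$,

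$$\left.\frac{\partial\bar u_\Lambda''}{\partial\Lambda}\right|_{\Lambda=0}=-\frac{2m''+(\pi-\tilde\pi)m'''}r=\frac{m''}r\left(1-\frac{3\beta(\tilde\pi)}{\beta(\pi)}\right).$$

This is positive on some compact interval in $(\hat\pi,1)$. For small $\Lambda$, the difference $\bar u_\Lambda-\bar u_0$ is strictly convex there. For large $\sigma$, therefore, $u^*_\Lambda-u^*_0$ is not concave there, and $(u^*_\Lambda)''>(u^*_0)''$ at some belief. As $(u^*)''=2rG/\tau$, the adjusted values are ordered in the same way. For large $\sigma$ both problems are moderate, and the normalised deviation from $q^m$ is $(V-M)/|y|$. ∎

An example is $(\alpha_0,\alpha_1,\beta_0,\beta_1,\tilde\pi)=(1,3,1,10,0.1)$. Information is used at future beliefs, and switching can carry the belief towards a region where the myopic pay-off is much more convex.

## 4 Conclusion

The two regimes of KR are separated by a boundary with a structure of its own. When beliefs drift at $\hat\pi$, it consists exactly of the parameters at which the adjusted value function has a kink. When they do not, it has a closed form under the balance condition (8). For $\tilde\pi\ne\hat\pi$, it meets the no-switching axis tangentially, according to a logarithmic or a power law. A fixed-demand model is then a poor guide to whether a firm facing slowly changing demand will be trapped.

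Some questions remain. We have no formula for $r_0$ outside the middle third, and we do not identify the demand curves that give the smaller constant in Theorem 3.4(i). Nor have we shown that, for fixed $r>0$, the regime changes only once as $\Lambda$ increases. Proposition 3.1 shows that this cannot follow from pointwise monotonicity of $v^*$.

## Appendix

## A Comparison of Solutions

**Lemma A.1** *Let $V\ge M$ be a continuous, locally Lipschitz solution of (4) with $V(y_\pm)=M(y_\pm)$, and let $W$ be a supersolution. Then $V\le W$. In particular, such a solution is unique.*

PROOF: Put $D=V-W$, $\Delta=\varphi[V]-\varphi[W]$ and $E=D'+N\omega\Delta$. Then $\Delta$ has the sign of $D$, and $E'\ge N(1-\rho)\Delta$. So $E$ has one-sided limits in the interior and can only jump upwards. It is strictly increasing on any component $(y_1,y_2)$ of $\{D>0\}$.

As $y\downarrow y_1$, either $\omega\Delta\to0$ or $\omega\Delta\ge0$. The first holds if $y_1$ is interior and $V(y_1)>0$, or if $y_1=0$ and $\varepsilon=0$. The second holds if $y_1=y_-$, or if $y_1=0$ and $\varepsilon>0$. Thus $E(y_1+)<0$ would make $D'$ negative just to the right of $y_1$, which is impossible. So $E(y_1+)\ge0$, and hence $E(y_2-)>0$.

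The same reasoning gives $E(y_2-)\le0$, unless $y_2=0$, $V(0)=0$ and $\varepsilon>0$. Any component must therefore be of this exceptional kind. If there is one, then $D(0)=0$ and $D\le0$ for $y>0$. Just to the right of 0 we have $\omega\Delta\le0$, so $D'\ge E$. This forces $E(0+)\le0$, and hence $E(0-)\le0$, again a contradiction. ∎

## B Convexity of the Adjusted Value Function

The level curves of the function $J$ below are the curves $w_k$ of KR's Appendix F. Representation (3) lets us handle interior and corner quantities together.

**Proposition B.1** *The function $V$ is strictly convex. If $V(0)=0$, then $V'(0+)=0$.*

PROOF: If $\rho=0$, then $V''=N\varphi\ge0$. Were $V$ affine on an interval, we would have $\varphi=0$ and so $V=M$ there, which is impossible. Whenever $\varepsilon=0$, (4) makes $V$ differentiable at 0, and the last claim is immediate.

Let $\rho>0$. Remove $d$ from $(y_-,y_+)$, and remove 0 as well if $V(0)=0$. Consider one of the remaining intervals. We take it to lie left of $d$, the other case being symmetric. With $J=(d-y)^{1/\rho}\varphi$,

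$$V''=-w\,J',\qquad w=N\rho\,(d-y)^{1-1/\rho}>0. \tag{B.1}$$

The function $f=(d-y)^{-1/\rho}/A$ is strictly convex. Indeed, with $t=d-y$, it is a multiple of the square of

$$(d-y_--t)\left[t^{1-1/(2\rho)}+(y_+-d)\,t^{-1/(2\rho)}\right],$$

and both factors are positive, decreasing and convex because $\rho\le\frac12$.

We claim that $J$ has no local minimum. Suppose it has one at $y_0$, with value $j\ge0$, and let $x$ be optimal at $y_0$. By (3),

$$V\ge jfx^2-bx^2-2yx$$

near $y_0$, with equality at $y_0$. If $j>0$, the right-hand side is strictly convex. If $j=0$, then $V$ touches the strictly convex function $M$ from above. In either case $V$ lies strictly above its tangent at $y_0$ at all nearby points. But (B.1) and an integration by parts give

$$V(y_0+h)-V(y_0)-hV'(y_0)=\int_{y_0}^{y_0+h}(J(z)-j)\,\frac{d}{dz}\big[(y_0+h-z)w(z)\big]\,dz\le0$$

for small $h>0$. This proves the claim.

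It follows that $J$ first rises strictly and then falls strictly, where either phase may be absent. By (B.1), it remains to exclude an initial phase in which $J$ rises and $V$ is strictly concave.

Suppose that such a phase starts at $y_-$. Then $\varphi$ is bounded near $y_-$, so $g=O(n_1^2)$, and $0\le V-M=O(n_1^2)$ by (3). This is impossible for the strictly concave function $V-M$. The interval ending at $y_+$ is treated in the same way.

The only other interval is $(0,d)$, when $V(0)=0$ and $\varepsilon>0$. We already know that $V$ is convex to the left of 0, so $V'(0-)\le0$. Since $\limsup g\le1$, this gives $P(0)\le8N\varepsilon$. If $V'(0+)>0$, then $g\to1$ from the right by (2), and $P(0)>8N\varepsilon$. So $V'(0+)=0$, which rules out an initial concave phase.

Thus $V$ is strictly convex on each interval. At a removed point it is either differentiable or at its global minimum, so it is strictly convex throughout. ∎

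**Lemma B.1** *The solution $V$ depends continuously on $(N,\rho)\in(0,\infty)\times[0,\frac12]$ in the uniform norm. So does $P$ on compact subsets of $(y_-,y_+)$.*

PROOF: The solutions are convex, lie above $M$ and agree with it at $y_\pm$. So they share a Lipschitz constant. Along a convergent sequence of parameters, any subsequence has a further subsequence that converges uniformly. The functions $\varphi$ then converge almost everywhere and locally boundedly, so the limit solves (4). Lemma A.1 identifies the limit. The functions $P$ are locally equi-Lipschitz and converge as distributions, hence locally uniformly. ∎

## C Slow Switching: Supersolutions

In this appendix and the next, $d>0$ is fixed, so $\omega=\varepsilon(1-y/d)$. We write $N=N_0-\delta$ and $L=\log(1/\varepsilon)$.

Let $U$ be the solution for $(N,\rho)=(N_0,0)$. Then $U''=N_0\varphi[U]$, and by Lemma 3.1, $cy^2\le U\le Cy^2$ and $|U'|\le C|y|$. Let $a_0=2N_0+2\sqrt{N_0^2-N_0}$, which is the larger root of

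$$F(a)=2a-8N_0(1-1/a).$$

Put $\mu=8N_0/a_0^2=2/(a_0-1)\in(0,2]$. The exponent in Theorem 3.4 is the smaller root of $(1-\nu)(2-\nu)=\mu$. If $N_0=1$, then $a_0=\mu=2$ and $\nu=0$.

### C.1 The Critical Solution without Switching

A *base function* on one side of 0 is a function $B=y^2a_B(y)$, defined near 0 and $C^2$ away from 0, such that $a_B$ is Lipschitz, $a_B(0)=a_0$ and $B''\le N_0\varphi[B]$. A side is *tight* if $U$ is itself a base function there. It is *slack* if some base function strictly exceeds $U$ at points arbitrarily close to 0.

**Lemma C.1** *Each side is tight or slack. If $\hat q$ is in the middle third of the myopic range, both sides are slack.*

PROOF: Take $B=y^2(a_0-C_0|y|)$. Then

$$B''-N_0\varphi[B]=-(6-\mu)C_0|y|+O(|y|)+O(C_0^2y^2),$$

so $B$ is a base function for large $C_0$. If the side is not slack, then $U\ge B$ near 0.

Write $a=U/y^2$ as a function of $t=\log|y|$, with dots for $t$-derivatives. Both $a$ and $\dot a$ are bounded, and $S=\dot a+3a$ satisfies

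$$\dot S=-F(a)+O(e^t).$$

Since $a\ge a_0-C_0e^t$, we have $F(a)\ge-Ce^t$, and so $\dot S\le Ce^t$. As $S$ is bounded, it converges as $t\to-\infty$, and $F(a)$ is integrable there. Because $\dot a$ is bounded, $F(a)\to0$, and hence $a\to a_0$.

The formula $a(t)=\int_{-\infty}^te^{-3(t-t')}S(t')\,dt'$ shows that $S\to3a_0$. Therefore $S\le3a_0+Ce^t$, and the same formula gives $a\le a_0+Ce^t$. Now $F(a)=O(e^t)$, so $S=3a_0+O(e^t)$ and $\dot a=O(e^t)$. Thus $a$ is Lipschitz in $y$, and the side is tight.

In the middle-third case, $N_0=1$, and the function $B=2y^2/\ell$ from the proof of Theorem 3.3 is a base function. Near 0 it lies above $U$, by comparison. It satisfies $B''<\varphi[B]$ for $y\ne0$, so it coincides with $U$ on no interval. ∎

### C.2 Three Building Blocks

**Lemma C.2** *There is a constant $C_1$ such that $U+\eta$ is a supersolution whenever $\delta,\varepsilon\ge0$, $\eta>0$ and $C_1(\delta+\varepsilon)\le\eta\le1$.*

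PROOF: Let $g_\eta=g(y,U+\eta)$ and $g_0=b-y^2/U$. By (2),

$$g_\eta-g_0\ge\frac{y^2\eta}{U(U+\eta)}\ge\frac{c\eta}{y^2+\eta}.$$

The minimiser in $g_\eta$ satisfies $|1/x|\le C+C|y|/(y^2+\eta)$. So, almost everywhere,

$$|g_\eta'|=|b'+U'/x^2+2/x|\le\frac C{y^2+\eta}.$$

By (6), $-\omega A'\ge-4\rho A$. Since $g_\eta$ is bounded, we obtain

$$N\big(Ag_\eta-\omega(Ag_\eta)'\big)-U''\ge A\,\frac{c\eta-C(\delta+\varepsilon)}{y^2+\eta}.$$

This is non-negative if $C_1$ is large. ∎

For the second block, choose a base function $B$ on each side, and put $e=N_0A/a_B^2-\mu=O(|y|)$. Near 0, the contraction principle gives a Lipschitz solution of

$$\zeta(y)=1+\int_0^yz^{-4}\int_0^zt^2e(t)\zeta(t)\,dt\,dz .$$

It satisfies $(y^2\zeta)''=(2+e)\zeta$. For a small $C^2$ function $h$, set $W=B+y^2\zeta h$. Near 0 we have $W\ge M$, and $\varphi[W]=A\,(b-1/(a_B+\zeta h))$ is Lipschitz. Also $W'$ is continuous. So $W$ is a supersolution wherever

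$$\mathcal D:=W''-N\varphi[W]+N\omega\varphi[W]'\le0$$

almost everywhere. Direct calculation gives

$$W''-N_0\varphi[W]\le\zeta y^2h''+(4y\zeta+2y^2\zeta')h'+(2-\mu)\zeta h+\frac{(\mu+e)\zeta^2h^2}{a_B+\zeta h},$$

$$\varphi[W]=\frac{2a_0}{N_0}+O(|y|+|h|),\qquad \varphi[W]'=\frac{A\zeta h'}{(a_B+\zeta h)^2}+O(1).$$

Hence, when $|y|$, $|h|$ and $\delta$ are small,

$$\begin{aligned}\mathcal D/\zeta\le{}&y^2h''+(4y+\mu\varepsilon)h'+(2-\mu)h+\frac\mu{a_0}h^2+\frac{2a_0}{N_0}\delta+C\varepsilon\\&+C(|y|+|h|+\delta)\big[(|y|+\varepsilon)|h'|+h^2+\delta\big].\end{aligned} \tag{C.1}$$

Suppose that $\delta>0$, that $\mathcal D\le0$ between points $y_1^-<0<y_1^+$, and that

$$W(y_1^\pm)\ge U(y_1^\pm)+C_1(\delta+\varepsilon). \tag{C.2}$$

On each side, follow $W$ from 0 until it first meets $U+C_1(\delta+\varepsilon)$, and continue with the latter. This gives a supersolution that vanishes at 0. Therefore $\delta^*\ge\delta$.

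The third block deals with the region $|y|=O(\varepsilon)$. In the variable $z=y/\varepsilon$, the linear part of (C.1) is

$$\mathcal LH=z^2H''+(4z+\mu)H'+(2-\mu)H .$$

**Lemma C.3** *There is a $C^2$ function $E\ge0$ on $\mathbb R$ such that $\mathcal LE<0$ everywhere and $E+(1+|z|)|E'|\le C/(1+z^2)$.*

PROOF: For $z\ge-\mu/8$, let $E_1=(z+\mu/2)^{-2}$. With $s=z/(z+\mu/2)\in[-\frac13,1)$,

$$\mathcal LE_1=\big[2(3s+1)(s-1)-\mu\big]E_1<0 .$$

Extend $E_1$ to a non-negative $C^2$ function that vanishes for $z\le-1$. Let $E_2=z^{-2}e^{\mu/z}$ for $z<0$, and $E_2=0$ otherwise. This function is smooth and satisfies $\mathcal LE_2=-\mu E_2$. Take $E=E_1+CE_2$ with $C$ large. ∎

### C.3 The Shift Is Large

**Proposition C.1** *Let $\varepsilon\downarrow0$.*

*(i) If $N_0>1$, then some side is tight, and $\delta^*\ge c\varepsilon^\nu$.*

*(ii) If $N_0=1$, then $\liminf L^2\delta^*\ge9\varpi^2/16$. If both sides are slack, then $\liminf L^2\delta^*\ge9\varpi^2/4$.*

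PROOF: By Lemma C.1, we can choose $B$ on each side, and points $y_1^\pm$ as close to 0 as we wish, with $B\ge U$ at these points. On a slack side we make the inequality strict. Let $\bar y=\max|y_1^\pm|$.

(i) Here $\mu<2$. Suppose that both sides are slack. Take $\varepsilon=0$ and $h\equiv-\theta$, with $\theta>0$ small. Then (C.1) gives $\mathcal D/\zeta\le-(2-\mu)\theta+C\theta^2+C\delta$. For small $\delta>0$, both $\mathcal D\le0$ and (C.2) hold. This contradicts the minimality of $N_0$, so some side is tight.

Now let $\varepsilon>0$. Choose $\nu<\nu'<\min\{2\nu,1\}$, and put

$$w=(1+z^2)^{-1/2},\qquad H=w^\nu+w^{\nu'}+C_2E .$$

As $|z|\to\infty$, we have $\mathcal Lw^\nu=O(w^{\nu+1})$ and

$$\mathcal Lw^{\nu'}\sim\big[(1-\nu')(2-\nu')-\mu\big]w^{\nu'},$$

where the coefficient is negative. For large $C_2$, therefore, $\mathcal LH\le-cw^{\nu'}$ on all of $\mathbb R$. Also $H+(1+|z|)|H'|\le Cw^\nu$.

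Take $h=\theta\,[H(y/\varepsilon)-\varepsilon^\nu]$. For small $y$ and $\varepsilon$, we have $w\ge\varepsilon$ and $|y|w^\nu\le\bar y^{1-\nu}\varepsilon^\nu$. So (C.1) gives

$$\mathcal D/\zeta\le-c\theta w^{\nu'}+C\theta^2w^{2\nu}-(2-\mu)\theta\varepsilon^\nu+C\theta\bar y^{1-\nu}\varepsilon^\nu+C(\delta+\varepsilon).$$

Fix $\theta$ so small that the first term absorbs the second. Fix $\bar y$ so small that half of the third absorbs the fourth. Moreover,

$$h(y_1^\pm)\ge\theta\varepsilon^\nu\big[(\varepsilon^2+\bar y^2)^{-\nu/2}-1\big]\ge c\varepsilon^\nu .$$

Hence $\mathcal D\le0$ and (C.2) hold for $\delta=c'\varepsilon^\nu$, once $c'$ and then $\varepsilon$ are small enough.

(ii) Here $\mu=a_0=2$. Let $0<\Delta'<\Delta<9\varpi^2/4$. Unless both sides are slack, require also that $\Delta<9\varpi^2/16$. For small $\eta,s_0>0$, the function

$$T(s)=2\sqrt\Delta\,\cot\frac{2\sqrt\Delta\,(s+s_0)}{3-\eta}$$

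is smooth and decreasing on a neighbourhood of $[0,1]$, and satisfies $(3-\eta)T'+T^2=-4\Delta$. If $\Delta<9\varpi^2/16$, we can also arrange that $T(1)>0$.

Let $\xi(z)=\frac12\log(1+z^2)-C_2E(z)$. Applied to the logarithmic term, $\mathcal L$ tends to 3 as $|z|\to\infty$. So $\mathcal L\xi\ge3-\eta$ everywhere for large $C_2$. Also $(1+|z|)|\xi'|$ is bounded. Take

$$h=L^{-1}T\big(\xi(y/\varepsilon)/L\big),\qquad \delta=\Delta'/L^2 .$$

The argument of $T$ lies in $[-C/L,1]$, and tends to 1 at $y_1^\pm$. By (C.1),

$$L^2\mathcal D/\zeta\le(3-\eta)T'+T^2+4\Delta'+C\bar y+o(1)=4(\Delta'-\Delta)+C\bar y+o(1).$$

This is negative for small $\bar y$ and $\varepsilon$. On a slack side, (C.2) holds because $h\to0$. On any other side it holds because $h(y_1^\pm)\sim T(1)/L$, which dominates $\delta+\varepsilon$. Letting $\Delta'$ approach its upper limit completes the proof. ∎

## D Slow Switching: Test Functions

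**Proposition D.1** *Let $\varepsilon\downarrow0$.*

*(i) If $N_0=1$, then $\limsup L^2\delta^*\le9\varpi^2/4$.*

*(ii) If $N_0>1$, then $\delta^*\le C\varepsilon^\nu$.*

*(iii) If $N_0=1$ and some side is tight, then $\limsup L^2\delta^*\le9\varpi^2/16$.*

PROOF: Let $V$ be the solution at $N=N^*(\rho)$, and write $\delta=\delta^*$. By Proposition C.1, $\delta>0$ for small $\varepsilon$. Put $a=V/y^2$. By (5), $1/b\le a\le C$ for $|y|\ge\varepsilon$. For a $C^2$ test function $Y$ of compact support in $(0,y_+)$, equation (4) gives

$$\int VY''\,dy=N\int\varphi[V]\,\big[(1-\rho)Y+\omega Y'\big]\,dy. \tag{D.1}$$

Below we use only $|\omega|\le C\varepsilon$, so the two sides of 0 can be treated alike.

(i) Write $y=\varepsilon^s$, and take $Y=f(s)^2/y$ with $f$ smooth and compactly supported in $(0,1)$. On the support, $y$ and $\varepsilon/y$ are bounded by a positive power of $\varepsilon$, and $\varphi[V]=8(1-1/a)+O(y)$. Change variables in (D.1), use the fact that derivatives of $f^2$ integrate to zero, and multiply by $L$. This yields

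$$\int\left\{L^2\left[\frac{2(a-2)^2}a+8\delta\Big(1-\frac1a\Big)\right]f^2+6L(a-2)ff'+(a-2)(f^2)''\right\}ds\le o(1). \tag{D.2}$$

Since $1-1/a\ge-O(y)$, dividing by $L^2$ shows that $a\to2$ in measure on $\{f\ne0\}$. The last term of the integral therefore tends to zero. Completing the square gives

$$2L^2(a-2)^2f^2/a+6L(a-2)ff'\ge-\tfrac92\,a\,f'^2 .$$

By bounded convergence,

$$\limsup L^2\delta\le\frac94\,\frac{\int f'^2\,ds}{\int f^2\,ds}. \tag{D.3}$$

The infimum of this Rayleigh quotient over our functions $f$ is $\varpi^2$. This proves (i).

For (ii) and (iii), some side is tight, say $y>0$. Let $k=N_0Ay^2/U^2$. Then

$$k=\frac{\mu+O(y)}{y^2}\ \text{ near }0,\qquad k=\frac{k_1+O(y_+-y)}{(y_+-y)^2}\ \text{ near }y_+,$$

with $k_1>0$. At either end, the equation $\chi''=k\chi$ has a solution asymptotic to the larger power solution of the limiting Euler equation. It is obtained by the same contraction argument as $\zeta$, and a second solution follows by reduction of order.

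Let $\chi$ be the solution that behaves like $(y_+-y)^p$ at $y_+$, where $p>1$ and $p(p-1)=k_1$. It is positive, convex and decreasing on $(0,y_+)$. So it is not a multiple of the solution that behaves like $y^{2-\nu}$ at 0, and we can normalise it so that

$$\chi=y^{\nu-1}(1+O(y)),\qquad \chi'=(\nu-1)y^{\nu-2}(1+O(y)).$$

Take $Y=\chi\Gamma$, where $\Gamma\ge0$ is smooth, vanishes near 0 and equals 1 near $y_+$. Identity (D.1) remains valid for this $Y$. Indeed, $\varphi[V]=O(1/n_0)$ near $y_+$ by Lemma 3.1, and $p>1$, so the integrals converge and the boundary terms vanish. Subtract the corresponding identity for $U$, and use

$$N_0\big(\varphi[U]-\varphi[V]\big)+k(V-U)=k(V-U)^2/V .$$

We obtain

$$\int\left[\delta\varphi[V]+\frac{k(V-U)^2}V\right]Y\,dy+\int(V-U)(2\chi'\Gamma'+\chi\Gamma'')\,dy\le C\varepsilon\int\varphi[V]\,|Y'|\,dy. \tag{D.4}$$

(ii) Let $\Gamma$ be a fixed smooth function of $y/\varepsilon$ that rises from 0 to 1 on $[\varepsilon,2\varepsilon]$. On this interval, $|V-U|\le C\varepsilon^2$. So the second integral in (D.4) and the right-hand side are both $O(\varepsilon^\nu)$. Thus

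$$\delta\int\varphi[V]\,Y\,dy\le C\varepsilon^\nu .$$

By Theorem 3.1, $V$ lies above the solution for $(N_0,\rho)$, which converges to $U$ by Lemma B.1. Since $\varphi[U]$ vanishes on no interval, $\int\varphi[V]\,Y\,dy$ is bounded away from zero. This proves (ii).

(iii) Now $\nu=0$. Fix $s_0\in(0,1)$, and take $\Gamma=f(s)^2$. Here $f$ is smooth, equals 1 for $s\le s_0$, and vanishes for $s\ge s_1$, for some $s_1<1$. The right-hand side of (D.4) is $O(\varepsilon^{1-s_1})$. The first integrand is non-negative, so we may discard the range $y>\varepsilon^{s_0}$.

On the remaining range, tightness gives $U=(2+O(y))y^2$. Inserting this and the expansions of $k$, $\chi$ and $\chi'$ turns (D.4) into (D.2), with the integral taken over $(s_0,1)$. So (D.3) holds on this interval. As $f$ need not vanish at $s_0$, the infimum of the Rayleigh quotient is now $\varpi^2/[4(1-s_0)^2]$. Letting $s_0\downarrow0$ proves (iii). ∎
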